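\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\vp}{\varphi}
\newcommand{\eps}{\epsilon}
\newcommand{\om}{\omega}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Removing the overfitting bias in the Cox model\\ for arbitrary covariates, bounded relative risks and $p/N<1$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Existing corrections for overfitting in Cox regression, with a number $p$ of covariates proportional to the sample size $N$, rely on Gaussian covariates or Gaussian risk scores. In this paper the covariates are arbitrary and deterministic. We assume that $p\le\zeta N$ with $\zeta<1$, that the relative risks lie between two known positive constants, and that censoring is independent of the covariates and event times. We prove that the cumulative base hazard and any given linear combination of the regression coefficients can then be estimated consistently from any fixed period of follow-up, however few events per variable it contains. The error is at most $\exp[-(\log N)^{1-\delta}]$ for any $\delta>0$, and on some designs no estimator achieves less than $\exp[-C\log N/\log\log N]$. If leverages are bounded away from one and the censoring hazard is a fixed fraction of the smallest event hazard or less, the error is $N^{-1/2}$ up to logarithms. For worst-case designs this threshold is sharp, and consistency itself fails when $p=N-1$ or when censoring depends on the covariates in an unknown way.
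\end{abstract}

\noindent{\it Keywords\/}: Cox proportional hazards, overfitting, censoring, fixed design, incidental parameters, minimax rate

\section{Introduction}

Maximum likelihood (ML) regression acquires a systematic bias once the number $p$ of covariates is a finite fraction of the number $N$ of samples \cite{coolen,sur}. In the proportional hazards model of Cox \cite{cox} both the regression coefficients and the base hazard are distorted, and under censoring the ML estimator ceases to exist before $p$ reaches $N$ \cite{zhang}. Epidemiologists protect themselves by demanding a minimal number of events per variable \cite{peduzzi}. It is natural to ask how much of this bias is a defect of the ML method, and how much is forced by the data.

The bias was computed with the replica method in \cite{coolen}. Sheikh and Coolen \cite{sheikh} extended the calculation to ridge regression with correlated covariates, and used it to find a penalty that cancels the bias. They named two directions for further work: censoring, and risk scores that are not Gaussian. Censoring has since been included in the replica theory, together with correction algorithms \cite{massa1,massa2}. Analyses based on the Gaussian min-max theorem are given in \cite{zhang,massa3}. All these studies assume independent random covariate vectors with Gaussian risk scores. Penalized methods such as \cite{fang} allow other covariates, but need sparse coefficients.

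For deterministic covariates we face an incidental parameter problem \cite{neyman}; see \cite{bonhomme} for a recent account. Linear regression is well understood in this setting \cite{cattaneo,kline}. For survival data the closest results concern panels, in which several event times share one fixed effect. There the base hazard is identified by comparing times within a group \cite{honore}, and it can be estimated under censoring \cite{horowitz}; see also \cite{lee}. A general covariate matrix contains no such groups, and we know of no published estimator that is consistent for general matrices with $p\propto N$.

Our starting point is an identity in \cite{sheikh}. Within the variational theory of that paper, ML regression replaces the true cumulative base hazard $\Lambda$ by a power of $\Lambda$, and inflates the coefficients by a factor exactly equal to the exponent. This suggests that the base hazard carries all of the bias. Indeed, if $\Lambda$ were known and nobody were censored, least squares regression of $-\log\Lambda(T_i)$ on the covariates would be unbiased for every design. The task is therefore to find $\Lambda$, although the individual risks cannot be estimated consistently and most event times may be hidden.

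In the present paper we do this for $p\le\zeta N$ with $\zeta<1$, bounded relative risks, and censoring that does not depend on the covariates. We derive an exact functional equation for $\Lambda$, valid for every covariate matrix and every $N$. It is monotone and obeys a maximum principle, so its solution is unique up to scale and stable. A continuation argument then shows that an arbitrarily short initial period of follow-up determines the solution. This gives our main result: the worst-case error for a coefficient under finite follow-up is $\exp[-(\log N)^{1-o(1)}]$, which tends to zero but is larger than any power of $1/N$. In particular, consistency requires no minimal number of events per variable. Under light censoring, and with leverages bounded away from one, the same equation gives the rate $N^{-1/2}$ up to logarithms. The lower bounds concern worst-case designs, and do not exclude better rates for Gaussian ones.

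\section{An exact equation for the base hazard}

\subsection{Model and main results}

Let $Z$ be the $N\times p$ matrix whose rows are the covariate vectors $z_i$. It is deterministic, and its columns are centred and linearly independent. We write $A=Z^TZ/N$ and $|v|_*=(v\cdot A^{-1}v)^{1/2}$, while $|\cdot|$ is the Euclidean norm. The event times $T_i$ are independent, with
\begin{equation}\label{model}
\mathbb{P}(T_i>t)=e^{-\mu_i\Lambda(t)},\qquad \log\mu_i=\theta_i=\beta_0+\beta\cdot z_i,\qquad a\le\mu_i\le b .
\end{equation}
The constants $0<a<b$ are known. The function $\Lambda$ is unknown, continuous and strictly increasing from $0$ to $\infty$. The intercept is only a convenience: the identifiable base hazard is $\Lambda^\star=e^{\beta_0}\Lambda$. The censoring times $T_i^c\in[0,\infty]$ are i.i.d.\ with an unknown law, and independent of the event times. We put $G(t)=\mathbb{P}(\Lambda(T^c_i)\ge t)$. The data are $Z$, the times $t_i=\min(T_i,T_i^c)$, and the indicators $\Delta_i=1\{T_i\le T_i^c\}$.

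We write $\ell=\log N$. Positive constants $c,C$, and all $o(1)$ terms, depend only on the fixed parameters of the statement concerned, such as $a,b,\zeta,t_0,c_0,\delta,\lambda$. They never depend on $Z,\beta,\Lambda$ or otherwise on $G$.

\begin{theorem}[finite follow-up]\label{t1}
Assume \eqref{model}, $p\le\zeta N$ with $\zeta<1$, and $G(t_0)\ge c_0$ for given $t_0,c_0>0$. For each $\delta\in(0,1)$ there are estimators $\hat\beta,\hat\Lambda$ such that for each $v\in\R^p$, with probability $1-o(1)$,
\begin{equation}\label{goal}
|v\cdot(\hat\beta-\beta)|\le\eps_N|v|_*,\qquad \sup_{t:\,\Lambda(t)\le t_0}|\hat\Lambda(t)-\Lambda^\star(t)|\le\eps_N,
\end{equation}
where $\eps_N=\exp(-\ell^{1-\delta})$.
\end{theorem}

The choice $v=A\beta$ shows that the slope $\kappa=\beta\cdot A\hat\beta/\beta\cdot A\beta$ of inferred against true coefficients, the measure of bias in \cite{coolen,sheikh}, tends to one whenever $\beta\cdot A\beta$ is bounded below. The \emph{leverages} in the next statement are the diagonal entries of the orthogonal projection $P$ onto the span of $\one=(1,\dots,1)$ and the columns of $Z$.

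\begin{theorem}[light censoring]\label{t2}
Assume \eqref{model}, $P_{ii}\le1-c_0$ for all $i$, and $G(t)\ge e^{-\lambda t}$ for all $t$, where $0\le\lambda<a$. Then the estimators \eqref{est2} satisfy \eqref{goal} with $\eps_N=\ell^C/\sqrt N$, with probability $1-o(1)$ for each $v$ and each fixed $t_0$. Moreover, with probability $1-o(1)$,
\[
(\hat\beta-\beta^\circ)\cdot A(\hat\beta-\beta^\circ)\le N^{-c},\qquad\text{where }\ \beta^\circ=\beta+(Z^TZ)^{-1}Z^T\varepsilon .
\]
The $\varepsilon_i$ are independent, with mean zero and variance at most $C$ (equal to $\pi^2/6$ without censoring).
\end{theorem}

The lower bounds all use one design. A trial has two arms, each consisting of $N/2m$ clusters of $m$ subjects. The first covariate is the arm, coded $\pm\frac12$. The others span the cluster effects that sum to zero within each arm. Thus $p=N/m-1$, all leverages equal $1/m$, and $\beta_1$ is the difference between the mean log-risks of the two arms. The vector $v$ that selects $\beta_1$ has $|v|_*=2$.

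\begin{theorem}[limits of any correction]\label{t3}
Fix $m\ge1$. In each case below, for large $N$ and any estimator $\hat\beta_1$, there is a model \eqref{model} on this design under which $|\hat\beta_1-\beta_1|\ge\eps_N$ with probability at least $1/3$. In (i)--(iii) this holds even if $\Lambda(t)=t$ is known.
\begin{enumerate}
\item[(i)] Everybody is censored at time $t_0$. Then $\eps_N=\exp(-C\ell/\log\ell)$.
\item[(ii)] $G(t)=e^{-\lambda t}$ with $\lambda>a$. Then $\eps_N=N^{-1/2+c}$.
\item[(iii)] Instead of being identically distributed, the censoring times have unknown constant hazards in $(0,\lambda]$, log-linear in the same covariates, for an arbitrary $\lambda>0$. Then $\eps_N=c$.
\item[(iv)] There is no censoring, $\Lambda$ is unknown, and $m=1$, so that $p=N-1$. Then $\eps_N=c$.
\end{enumerate}
\end{theorem}

Our estimators use the times only through their order. In the proofs of Theorems \ref{t1} and \ref{t2} we may therefore take $\Lambda(t)=t$.

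\subsection{Leave-one-out weights and the clock}

\begin{lemma}\label{weights}
If $p\le\zeta N$ and $N$ is large, there is a symmetric matrix $M$, depending only on $Z$, with
\[
M\one=0,\qquad MZ=0,\qquad 0\le M\le I,\qquad M\le C\diag M,\qquad \operatorname{tr}M\ge cN .
\]
Under the leverage condition of Theorem \ref{t2} we can, and will, take $M=I-P$.
\end{lemma}

\begin{proof}
The last claim is immediate. In general we use a constrained form of the scaling of Barthe and Forster \cite{barthe,forster}. Let the $d=N-p-1$ columns of $B$ be a basis of $\ker P$, and put $\alpha=d/2N$. Minimize $\log\det(B^Te^sB)-\alpha\operatorname{tr}s$ over diagonal matrices $s$ with entries in $[0,K]$. The derivative in $s_i$ is $\Pi_{ii}-\alpha$, where $\Pi$ is the projection onto the range of $e^{s/2}B$. At the minimum, $\Pi_{ii}\ge\alpha$ if $s_i<K$, and $\Pi_{ii}\le\alpha$ if $s_i>0$. The matrix $M=e^{-s/2}\Pi e^{-s/2}$ annihilates $\one$ and $Z$, and
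\[
0\le M\le e^{-s}\le I,\qquad e^{-s_i}\le M_{ii}/\alpha+e^{-K},\qquad \operatorname{tr}M\ge\sum_{i:\,s_i=0}\Pi_{ii}\ge d/2 .
\]
Take a limit point as $K\to\infty$.
\end{proof}

Define $w_i=M_{ii}/\operatorname{tr}M\le C/N$, the seminorm $\|v\|^2=\sum_iw_iv_i^2$, and $Q=(\diag M-M)/\operatorname{tr}M$. As in the leave-out estimators of \cite{kline}, $Q$ has zero diagonal. Using $M^2\le M$, the lemma gives
\begin{equation}\label{Q}
\begin{gathered}
(Q\one)_i=w_i,\qquad (Q\theta)_i=w_i\theta_i,\qquad v\cdot Qv\le\|v\|^2,\\
|v\cdot Qv'|\le C\|v\|\|v'\|,\qquad |Qv|^2\le C\|v\|^2/N .
\end{gathered}
\end{equation}

Let $L(t)=\sum_iw_ie^{-\mu_it}$ and $\psi=-\log L$. The derivative $\psi'$ is a tilted mean of the $\mu_i$, so it is nonincreasing with values in $[a,b]$. The marginal cumulative hazard $x=\psi(t)$ is easy to estimate, and we use it as our time variable. The unknown is the inverse function $u=\psi^{-1}$, which we call the \emph{clock}. The variables $V_i=\psi(T_i)$ have survival functions
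\[
S_i(x)=e^{-\mu_iu(x)},\qquad \textstyle\sum_iw_iS_i(x)=e^{-x}.
\]
With the weights $\om_\gamma(x)=\exp[-\frac12(x-\gamma u(x))]$ we have
\begin{equation}\label{Sdecay}
e^{-x}+\|S(x)\|+\|S'(x)\|\le C\om_{-a}(x)\le Ce^{-(1+a/b)x/2}.
\end{equation}
For $-a\le\gamma<a$, the function $\om_\gamma$ decreases at an exponential rate and $e^x\om_\gamma$ is nondecreasing.

For $|y|\le1/b$ we have $\re L(t+iy)\ge L(t)/2$. Hence $\psi$ is holomorphic in this strip, with $|\psi'|\le2b$. By the inverse function theorem there is $r_0=r_0(a,b)\in(0,1)$ such that every clock belongs to the following class. Let $\Omega$ be the complex $r_0$-neighbourhood of $[0,\infty)$, and let $\F$ consist of the holomorphic $\vp$ on $\Omega$ that are real on the real axis and satisfy
\[
\vp(0)=0,\qquad \re\vp'\ge1/2b,\qquad |\vp'|\le2/a .
\]
We will use one interpolation inequality. If $f$ is holomorphic and bounded by $C$ within distance $r_0$ of $x$, and $|f|\le\eps$ on $[x,x+r_0/2]$, then
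\begin{equation}\label{interp}
|f'(x)|\le C\eps\log^2(2+1/\eps).
\end{equation}
This is Markov's inequality for the Taylor polynomial of degree $C\log(2+1/\eps)$.

\subsection{The functional equation}

For a trial clock $\vp$, with $\vp(0)=0$ and $\vp'$ between two positive constants, define
\begin{gather}
\theta_\vp=\int_0^\infty[e^{-x}\one-S(x)]\,d\log\vp(x),\qquad J_\vp(x)=\int_0^\infty e^{-y}\log[\vp(x+y)-\vp(x)]\,dy,\nonumber\\
\Psi_\vp(x)=S(x)\cdot Q\theta_\vp+e^{-x}[J_\vp(x)-J_\vp(0)].\label{Psi}
\end{gather}
Both $\theta_\vp$ and $\Psi_\vp$ are unchanged when $\vp$ is multiplied by a constant. Put $g=\log(\vp/u)$, $\bar g_i=\E g(V_i)$ and $k_\vp=J_\vp(0)+C_{\rm E}$, with Euler's constant $C_{\rm E}$. Integration by parts and $\E\log T_i=-\theta_i-C_{\rm E}$ give
\begin{equation}\label{theta}
\theta_\vp=\theta+k_\vp\one-\bar g .
\end{equation}
Since exponential variables have no memory, $e^{-x}J_u(x)=-\sum_iw_iS_i(x)(\theta_i+C_{\rm E})$. Together with \eqref{Q} this yields
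\begin{equation}\label{PsiH}
\Psi_\vp(x)=H(x)-S(x)\cdot Q\bar g,\qquad H(x)=\int_x^\infty e^{-y}\log\frac{\vp(y)-\vp(x)}{u(y)-u(x)}\,dy .
\end{equation}
So \emph{the true clock solves $\Psi_u=0$}, for every design and every $N$. Also $\Psi_\vp(0)=0$ for every $\vp$. If $\vp$ is a bounded multiple of an element of $\F$, then $e^xH$ and $\Psi_\vp$ are holomorphic and bounded on $\Omega$, because difference quotients on this convex set have real part bounded below.

\subsection{Observable quantities}

Let $Y_i(t)=1\{t_i\ge t\}$ and $\bar Y=\sum_iw_iY_i$. We use a weighted Nelson--Aalen estimator and its inverse:
\[
\hat\psi(t)=\sum_{i:\,t_i\le t}\frac{w_i\Delta_i}{\bar Y(t_i)},\qquad \hat t(x)=\inf\{t:\hat\psi(t)\ge x\},\qquad n(x)=N\bar Y(\hat t(x)),
\]
with $0/0=0$ and $\bar Y(\infty)=0$. On the set $\I=\{x\ge1/N:n(x)\ge\ell^4\}$ we estimate $S(x)$ by
\[
R(x)=e^{-x}Y(\hat t(x))/\bar Y(\hat t(x)),\qquad\text{and put}\quad \sigma(x)=e^{-x}n(x)^{-1/2}=\|R(x)\|/\sqrt N .
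\]
For the analysis we also need $\nu(t)=NL(t)G(t)$, $\xi_i(t)=Y_i(t)-e^{-\mu_it}G(t)$, and
\[
\eta(x)=e^{-x}\xi(\hat t(x))/\bar Y(\hat t(x)),\qquad \chi(x)=[e^{-au(x)}/G(\hat t(x))]^{1/2}.
\]
We write $f\lesssim f'$ for $f\le\ell^Cf'$. The next lemma is proved in Appendix \ref{app}.

\begin{lemma}\label{self}
Fix $q\in\R^N$. With probability $1-o(1)$ the following hold.
\begin{enumerate}
\item[(a)] Wherever $\nu\ge\ell^3$, both $|\hat\psi-\psi|$ and $|N\bar Y/\nu-1|$ are at most $C\ell/\sqrt\nu$. Every $x\ge1/N$ with $\nu(u(x)+\ell^{-1/2})\ge2\ell^4$ belongs to $\I$.
\item[(b)] On $\I$ we have $n\asymp Ne^{-x}G(\hat t)$, $|\hat t-u|\le C\ell/\sqrt n$, and $R_i=S_i[1+O(\ell/\sqrt n)]+\eta_i$.
\item[(c)] For all $x,y\in\I$ and $s\ge0$,
\begin{gather*}
|q\cdot\eta(x)|\lesssim|q|\chi(x),\qquad |\theta\cdot Q\eta(x)|\lesssim\sigma(x),\qquad |R(x)\cdot Q\eta(y)|\lesssim\sigma(x)\chi(y),\\
|S(s)\cdot Q\eta(x)|\lesssim N^{-1/2}(1+s)\|S(s)\|\chi(x).
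\end{gather*}
\end{enumerate}
\end{lemma}

\section{Analysis of the functional equation}

\subsection{Monotonicity}

\begin{lemma}\label{mono}
If the trial clock $\vp$ is piecewise $C^1$ and $g'$ is bounded, then
\[
\int_0^\infty g'\,\Psi_\vp\,dx\ \ge\ \sum_iw_i\Var g(V_i).
\]
\end{lemma}

\begin{proof}
Rescale $\vp$ so that $g(0)=0$. Then $\int g'S\,dx=\bar g$, and $\bar g\cdot Q\bar g\le\sum_iw_i\bar g_i^2$. By \eqref{PsiH} it remains to show that $\int g'H\,dx\ge\int g^2e^{-y}dy=\sum_iw_i\E g(V_i)^2$.

Fix $y$. For $0<x<y$ put $s=\log[\vp(x)/\vp(y)]$, $s_0=\log[u(x)/u(y)]$ and $k(s)=\log(1-e^s)$. The logarithm in \eqref{PsiH} equals $g(y)+k(s)-k(s_0)$, and $g'dx=d(s-s_0)$. The term $g(y)$ contributes $g(y)^2$ after integration over $x$. For the rest, let $\Xi=\int_{s_0}^s[k(r)-k(s_0)]dr$. Then
\[
[k(s)-k(s_0)]\,d(s-s_0)=d\Xi+\big[k(s_0)+k'(s_0)(s-s_0)-k(s)\big]ds_0 .
\]
The last term is nonnegative, since $k$ is concave and $s_0$ increases. Moreover $|\Xi|\le|s-s_0|\,|k(s)-k(s_0)|$, and both factors are bounded. The first vanishes as $x\to y$ and the second as $x\to0$. So $d\Xi$ integrates to zero.
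\end{proof}

Thus $\Psi_\vp=0$ forces $\vp$ to be a multiple of $u$. To obtain rates we also need pointwise control.

\subsection{A maximum principle}

\begin{lemma}\label{max}
If the trial clock $\vp$ has a bounded second derivative, then
\[
\Big|\log\frac{\vp'(x)}{u'(x)}\Big|\le\sup_{y>x}\frac{|H(x)-H(y)|}{e^{-x}-e^{-y}} .
\]
\end{lemma}

\begin{proof}
First replace $\vp$ and $u$ by their linear interpolants on the grid $x_j=x+jh$, $j\ge0$. For $s<y$ write $\alpha=\vp(y)-\vp(s)$ and $\alpha'=u(y)-u(s)$. Let $m(\alpha,\alpha')=\log\int_0^1\alpha^r\alpha'^{\,1-r}dr$ and $\Gamma(s,y)=e^{-m}$, so that $\log(\alpha/\alpha')=\Gamma\cdot(\alpha-\alpha')$. If $c_j$ is the slope of $\vp-u$ on $[x_j,x_{j+1}]$, then
\[
H(x_i)=\sum_{j\ge i}k_{ij}c_j,\qquad k_{ij}=\int_{x_j}^{x_{j+1}}dr\int_r^\infty\Gamma(x_i,y)e^{-y}dy>0 .
\]

The first derivatives of $m$ are positive. Its pure second derivatives are nonpositive by concavity. Its mixed derivative is $-\Var(r)/\alpha\alpha'\le0$, the variance being taken under the density proportional to $(\alpha/\alpha')^r$. Hence $\partial_s\log\Gamma=m_\alpha\vp'(s)+m_{\alpha'}u'(s)$ is positive and nonincreasing in $y$. So $\Gamma(x_0,y)/\Gamma(x_i,y)$ is at most one and nondecreasing in $y>x_i$. Both properties survive the two integrations. For $1\le i\le j$, therefore, $k_{0j}/k_{ij}$ is at most one and nondecreasing in $j$.

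We now follow Kaluza's argument for reciprocal power series \cite{kaluza}. Define $n_1,n_2,\dots$ by $k_{0j}=\sum_{i=1}^jn_ik_{ij}$ for $j\ge1$. Then $n_1>0$, and inductively
\[
n_{j+1}k_{j+1,j+1}=k_{0,j+1}-\sum_{i\le j}n_ik_{i,j+1}\ge k_{0,j+1}-\frac{k_{0,j+1}}{k_{0j}}\sum_{i\le j}n_ik_{ij}=0 .
\]
Also $\sum_in_i\le1$, because $k_{ij}\ge k_{0j}$. By construction $k_{00}c_0=H(x_0)-\sum_in_iH(x_i)$. Since $H(x_i)\to0$, we conclude that $c_0\ge0$ whenever $H(x_0)\ge H(x_i)$ for all $i$. The same holds with both inequalities reversed.

Multiplying $\vp$ by $e^{\pm K}$ adds $\pm Ke^{-x}$ to $H$. With $K=\sup_i|H(x_0)-H(x_i)|/(e^{-x_0}-e^{-x_i})$ we find that the ratio of the slopes of $\vp$ and $u$ on the first cell lies in $[e^{-K},e^K]$. Finally, interpolation changes the logarithm in $H(x_i)$ by at most $Ch\min\{1,h/(y-x_i)\}$, and so changes $H(x_i)$ by $O(h^2\log(1/h))$. The denominators in $K$ are at least $che^{-x}$, and we may let $h\to0$.
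\end{proof}

\subsection{Stability}

Call $\vp$ \emph{normalized} if it is a multiple of an element of $\F$ and $\int_0^1g\,dx=0$. The multiple is then bounded above and below, and $|g|,|g'|\le C$. We write $\rho=\|\bar g\|$.

\begin{proposition}\label{stab}
Let $0\le\gamma<a$. If $\vp$ is normalized and $|\Psi_\vp|+|\Psi_\vp'|\le\eps\,\om_\gamma$ on $[0,\infty)$, then
\[
\rho\le C\eps,\qquad |\vp'(x)-u'(x)|+x|g'(x)|\le C\eps\,e^x\om_\gamma(x).
\]
\end{proposition}

\begin{proof}
Let $W=e^x(\rho\,\om_{-a}+\eps\,\om_\gamma)$. This function is nondecreasing, while $e^{-x}W$ decreases. By \eqref{Sdecay} and \eqref{PsiH}, $|H|+|H'|\le Ce^{-x}W$. Lemma \ref{max} and integration from $0$ give
\begin{equation}\label{W}
|\vp'-u'|\le CW,\qquad |g|\le CW,\qquad |g'|\le CW/x .
\end{equation}
It remains to bound $\rho$. Take $K\ge2$, and put $g_K(x)=g(\min(x,K))$ and $\vp_K=ue^{g_K}$. By \eqref{W},
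\begin{align*}
\tau_1&:=\|\bar g-\bar g_K\|\le\int_K^\infty\|S\||g'|\,dx\le C\rho\,e^{-au(K)}+C\eps,\\
\tau_2&:=\int_K^\infty e^{-y}W\,dy\le C\rho\,\om_{-a}(K)+C\eps .
\end{align*}
For $x\le K$ we have
\[
\Psi_{\vp_K}(x)=\Psi_\vp(x)+S(x)\cdot Q(\bar g-\bar g_K)+\int_K^\infty e^{-y}\log\frac{\vp_K(y)-\vp(x)}{\vp(y)-\vp(x)}\,dy .
\]
Since $|\vp_K(y)-\vp(y)|\le C(y-K)W(y)$, the logarithm is at most $CW(y)$ in modulus. So is its $x$-derivative when $x\le1$. As $\Psi_{\vp_K}(0)=0$, it follows that
\[
|\Psi_{\vp_K}(x)|\le C\min(1,x)\,[\eps+\tau_1\om_{-a}(x)+\tau_2].
\]
Apply Lemma \ref{mono} to $\vp_K$, and use \eqref{W} and $e^x\om_{-a}^2=e^{-au}$:
\[
\sum_iw_i\Var g_K(V_i)\le C\int_0^KW[\eps+\tau_1\om_{-a}+\tau_2]\,dx\le CKe^{-au(K)}\rho^2+C_K\eps(\rho+\eps).
\]
Each $V_i$ has density at least $c$ on $[0,1]$, and $\int_0^1g_K=0$. Therefore $\bar g_{K,i}^2\le\int_0^1(g_K-\bar g_{K,i})^2dx\le C\Var g_K(V_i)$. We obtain
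\[
\rho^2\le2\tau_1^2+2\|\bar g_K\|^2\le CKe^{-aK/b}\rho^2+C_K\eps(\rho+\eps).
\]
For a large constant $K$ this gives $\rho\le C\eps$.
\end{proof}

\section{Finite follow-up}

Equation \eqref{Psi} involves the risks only through the kernel
\[
F(x,y)=S(x)\cdot QS(y).
\]
It needs this kernel at all times, but finite follow-up reveals it only on a small square. The kernel is holomorphic only in a narrow strip, along which direct continuation loses accuracy very quickly. We will instead use Proposition \ref{stab} to enlarge the region in which continuation is possible.

Consider a second model \eqref{model} on the same design. Its quantities carry a tilde, and its clock is $\vp$. The time change $\Phi=\vp\circ\psi$ satisfies $\tilde L(\Phi(t))=L(t)$.

\subsection{Continuation through a time change}

We use the two-constants theorem \cite{ransford}: if $f$ is holomorphic on a bounded domain, $|f|\le K_1$, and $|f|\le K_2\le K_1$ on a part of the boundary with harmonic measure $\varpi(z)$, then $|f(z)|\le K_1^{1-\varpi(z)}K_2^{\varpi(z)}$.

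\begin{proposition}\label{cont}
Fix $\delta,t_*,c_1,C_1>0$, and suppose that $|\Phi(t)-t|\le C_1e^{-c_1(\tau-t)}$ on $[0,\tau]$. Let $f,\tilde f$ be entire, with
\[
|f(z)|\le L(\re z),\qquad |\tilde f(z)|\le\tilde L(\re z)\qquad\text{for }-\tau/\log\tau\le\re z\le\tau,
\]
and let $h=(f-\tilde f\circ\Phi)/L$. If $\tau\ge C$, $U\ge\tau^{1+2\delta}$ and $|h|\le e^{-U}$ on $[0,t_*]$, then
\[
|h(t)|\le\exp[-U\tau^{-1-\delta}(\tau-t)]\qquad\text{for }0\le t\le\tau-C .
\]
\end{proposition}

\begin{proof}
On $[0,\tau]$ the hypothesis gives
\begin{equation}\label{close}
\tilde L\asymp L,\qquad |L-\tilde L|\le CLe^{-c_1(\tau-t)}.
\end{equation}

\emph{A transfer inequality.} Let $\D$ be a disc with real centre, whose $1$-neighbourhood lies in the given strip. Let $E(z)$ be a positive multiple of $e^{-\varsigma z}$, with $0\le\varsigma\le b$. Suppose that $L/E$ and $\tilde L/E$ lie in $[e^{-\alpha},e^\alpha]$ on the real diameter, and that $|L-\tilde L|\le e^{-m}|E|$ on $\D$. Here $m\ge30\alpha$, and $\alpha$ exceeds a large constant. Let $|h|\le e^{-U'}\le1$ on a real segment $I\subset\D$, and let $\varpi$ be the harmonic measure of $I$ in $\D\setminus I$. We claim that
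\begin{equation}\label{transfer}
\log|h(t)|\le3\alpha-U'[\varpi(t)-12\alpha/m]\qquad\text{for real }t\in\D .
\end{equation}

Let $\mathcal O=\{z\in\D:|\tilde L'(z)|>e^{-m/3}|E(z)|\}$. This set contains the real diameter. For $z\in\overline{\mathcal O}$ and $|y|=e^{-m/2}$,
\[
|\tilde L(z+y)-L(z)-\tilde L'(z)y|\le Ce^{\alpha-m}|E(z)|<|\tilde L'(z)y| .
\]
By Rouch\'e's theorem, $\tilde L(z+y)=L(z)$ has exactly one root with $|y|<e^{-m/2}$. The root is holomorphic in $z$ and real for real $z$, so $z+y$ extends $\Phi$ to $\overline{\mathcal O}$. There $h_E=(f-\tilde f\circ\Phi)/E$ satisfies $|h_E|\le e^{2\alpha}$.

The function $\Upsilon=(3/m)\log|\tilde L'/E|$ is harmonic on $\mathcal O$. It is at most $6\alpha/m$ everywhere, at least $-6\alpha/m$ at real points, and equal to $-1$ on $\partial\mathcal O\cap\D$. Hence $\log|h_E|+U'(\varpi+\Upsilon-6\alpha/m)$ is subharmonic on $\mathcal O\setminus I$ and at most $2\alpha$ on its boundary. The maximum principle gives \eqref{transfer}.

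We now bound $U(t)=-\log\sup_{[0,t]}|h|$ from below, using three kinds of step. Each time $m$ comes from \eqref{close} and the two-constants theorem, applied to $(L-\tilde L)/E$ on a larger disc cut along the part of its diameter that lies in $[0,\tau]$.

\emph{First step.} Let $r=\tau/\log^2\tau$. Take the discs of radii $2r$ and $4r$ about $0$, with $E=1$ and $I=[0,t_*]$. Then $\alpha=4br$, $m\ge c\tau$, and $\varpi\ge c/\log\tau$ on $[0,r]$. So $U(r)\ge cU/\log\tau$.

\emph{Short steps.} Let $r=c_2\min(t,\tau-t)$. Take the discs of radii $2r$ and $4r$ about $t$, with $E=L(t)$ and $I=[t-r,t]$. Then $\alpha=4br+C$, $m\ge c(\tau-t)-C\alpha$, and $\varpi\ge c$ on $[t,t+r]$. For a small constant $c_2$ we get $U(t+r)\ge cU(t)$, provided $r\ge C$ and $U(t)\ge Cr$. After $O(\log\log\tau)$ such steps, $U(3\tau/4)\ge U/\log^C\tau$.

\emph{Long steps.} Fix $B\ge16$ and let $s\le\tau/4$. Take $I=[\tau-2s,\tau-s]$, and the discs with diameters
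\[
[\tau-3s,\ \tau-s/2B]\quad\text{and}\quad[\tau-4s,\ \tau-s/4B].
\]
On $[\tau-s,\tau-s/B]$ we have $\varpi\ge4c_3/B$, where $c_3\in(0,1)$ is independent of $B$. Call $s$ good if $\psi'$ varies by at most $\eps_B$ on the larger diameter. In that case the tangent line to $\log L$ provides an $E$ with $\alpha=4\eps_Bs+C$, and $m\ge c_Bs-C\alpha$. For small enough $\eps_B$, inequality \eqref{transfer} gives
\begin{equation}\label{long}
\frac{U(\tau-s/B)}{s/B}\ge c_3\frac{U(\tau-s)}{s},\qquad\text{provided }s\ge C_B\text{ and }U(\tau-s)\ge C_Bs .
\end{equation}
If $s$ is not good, at most $C_B$ short steps give \eqref{long} with some $c_B>0$ in place of $c_3$.

Use the scales $s_j=B^{-j}\tau/4$, as long as $s_j\ge C_B$. Each point lies in at most three of the larger diameters, and $\psi'$ is monotone. So at most $3b/\eps_B$ scales fail to be good. Therefore
\[
U(\tau-s_j)/s_j\ge c_B\,c_3^{\,j}\,U/(\tau\log^C\tau).
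\]
Since $j\le\log\tau/\log B$, a large $B=B(\delta)$ makes the right side at least $BU\tau^{-1-\delta}\ge\tau^\delta$ for large $\tau$. This justifies the provisos inductively, and gives the claim for $s_j\le\tau-t\le Bs_j$.
\end{proof}

\subsection{The early kernel determines the clock}

\begin{proposition}\label{early}
Fix $x_0>0$ and $\delta'\in(0,1)$. Suppose two models \eqref{model} on the same design satisfy $|F-\tilde F|\le N^{-1/3}$ on $[0,x_0]^2$. If the clock $\vp$ of the second is normalized and $N$ is large, then
\[
|\vp(x)-u(x)|\le\exp(x/2-\ell^{1-\delta'})\qquad\text{for all }x\ge0 .
\]
\end{proposition}

\begin{proof}
Normalizing $\vp$ multiplies all $\tilde\mu_i$ by a bounded constant, and we enlarge $[a,b]$ accordingly. Put $D=F-\tilde F$ and $\Psi=\Psi_\vp$. Let $\theta^y$ and $\tilde\theta^y$ be the integrals defining $\theta_\vp$ in the two models, cut off at $y$, and let
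\begin{equation}\label{PsiY}
\Psi^y(x)=S(x)\cdot Q\theta^y-\tilde S(x)\cdot Q\tilde\theta^y=-\int_0^yD(x,s)\,d\log\vp(s).
\end{equation}
Since $\vp$ solves the equation of the second model, $\Psi^\infty=\Psi$. Since $D(x,0)=0$, we have $|D(x,s)|\le Cs$. By \eqref{Sdecay},
\begin{equation}\label{Ddecay}
|D(x,s)|+|\partial_xD(x,s)|\le Ce^{-(1+a/b)(x+s)/2}.
\end{equation}

Define $X$ by
\begin{equation}\label{X}
e^{-X/2}=\sup_{x\ge0}e^{x/2}\big(|\Psi(x)|+|\Psi'(x)|\big).
\end{equation}
Proposition \ref{stab} with $\gamma=0$ gives
\begin{equation}\label{apriori}
\rho\le Ce^{-X/2},\qquad |\vp(x)-u(x)|\le Ce^{-(X-x)/2}.
\end{equation}
Put $\delta=\delta'/6$. It suffices to show that $X>\ell^{1-5\delta}$ for large $N$. Suppose this fails along a sequence of pairs of models with $N\to\infty$.

First, $X\to\infty$. Indeed, $D$ is holomorphic and uniformly bounded on $\Omega^2$, so it tends to zero locally uniformly by Montel's theorem. By \eqref{PsiY}, \eqref{Ddecay} and \eqref{interp}, so do $\Psi$ and $\Psi'$ on $[0,\infty)$. They are also bounded by $C\om_{-a}$, so \eqref{X} tends to zero.

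Let $\tau=u(X)\asymp X$, so that $\ell\ge\tau^{1+4\delta}$ eventually. By \eqref{apriori}, $\Phi$ satisfies the hypothesis of Proposition \ref{cont}. Choose the cut-off $y=X/(1+a/2b)$. By \eqref{Ddecay}, $\Psi-\Psi^y$ contributes only $o(e^{-X/2})$ to \eqref{X}. We apply Proposition \ref{cont} twice, with $t_*=x_0/b$.

For the first application fix $x\le x_0$. Take $f(z)=S(x)\cdot Qe^{-\mu z}$ and its counterpart $\tilde f$, both divided by $Ce^{b\tau}$, with $U=\ell/3$. Since $\tau-u(y)\ge c\tau$, we obtain $|D(x,s)|\le\exp(-c\tau^{1+3\delta})$ for $s\le y$. Hence $|\Psi^y|\le\exp(-2\tau^{1+2\delta})$ on $[0,x_0]$.

For the second take $f(z)=e^{-\mu z}\cdot Q\theta^y$ and $\tilde f(z)=e^{-\tilde\mu z}\cdot Q\tilde\theta^y$. By \eqref{Sdecay}, \eqref{theta} and \eqref{apriori}, $\|\theta^y-\theta-k_\vp\one\|\le Ce^{-X/2}=CL(\tau)^{1/2}$. With $t=\re z$ in the required strip, \eqref{Q} then gives
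\begin{equation}\label{fbound}
|f(z)|\le CL(t)+C[L(\tau)L(2t)]^{1/2}\le CL(t).
\end{equation}
Likewise $|\tilde f(z)|\le C\tilde L(t)$. Proposition \ref{cont} with $U=\tau^{1+2\delta}$ shows that $h(x)=e^x\Psi^y(x)$ obeys
\[
|h(x)|\le C\exp[-c\tau^\delta(X-x)]\qquad\text{for }0\le x\le X-C .
\]
For each fixed $K$, the calculation \eqref{fbound} also shows that $h$ is holomorphic and bounded by $C_K$ on $\Omega\cap\{\re x<X+K+1\}$. So \eqref{interp} gives a bound of the same form for $h'$. Montel's theorem, applied to $h(X+\cdot)$, gives $h,h'\to0$ on the remaining interval $[X-C,X+K]$. Altogether the supremum in \eqref{X} over $x\le X+K$ is $o(e^{-X/2})$.

For $x>X+K$, equations \eqref{PsiH} and \eqref{apriori} give
\[
e^{x/2}(|\Psi|+|\Psi'|)\le Ce^{-x/2}+C\rho\,e^{-cx}\le[Ce^{-K/2}+o(1)]\,e^{-X/2}.
\]
For large $K$ these two bounds contradict \eqref{X}.
\end{proof}

\subsection{The estimator, and proof of Theorem \ref{t1}}

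Let $x_0=at_0/2$. By Lemma \ref{self}, with probability $1-o(1)$ the interval $[1/N,x_0]$ lies in $\I$, and on it $n\ge cN$ and $\chi\le C$. (If the inclusion fails, set the estimators to zero.) Parts (b) and (c) of that lemma give
\[
|R(x)\cdot QR(y)-F(x,y)|\lesssim N^{-1/2}\qquad\text{on }[1/N,x_0]^2 .
\]
Among all risk vectors allowed by \eqref{model}, choose one whose kernel $\tilde F$ is closest to $R\cdot QR$ in the supremum norm on this square. We keep only its clock $\hat\vp$. Then $|F-\tilde F|\le N^{-1/3}$ on $[0,x_0]^2$. Proposition \ref{early} provides a number $\alpha$, with $e^\alpha\in[a/b,b/a]$, such that on bounded intervals
\begin{equation}\label{clock}
\hat\vp=e^\alpha u+O\big(\exp(-\ell^{1-\delta/4})\big).
\end{equation}

Let $k=\lceil\ell^{1-\delta/2}\rceil$, $h=x_0/b$ and $[a',b']=[a^2/b,b^2/a]$. There are numbers $c_0',\dots,c_k'$ with
\begin{equation}\label{poly}
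\sup_{\mu\in[a',b']}\Big|\sum_{j=0}^kc_j'e^{-\mu jh/k}-\log\mu\Big|\le Ce^{-ck},\qquad \sum_j|c'_j|\le(Ck)^k .
\end{equation}
To see this, put $s=(k/h)(1-e^{-\mu h/k})$. Then $\mu=s+O(1/k)$ on bounded complex sets. So $\log\mu$ is a bounded holomorphic function of $s$ on $|s-b'|\le b'-a'/4$, and its Taylor polynomial of degree $k$ about $b'$ gives \eqref{poly}.

Define $x_j\le x_0$ by $\hat\vp(x_j)=jh/k$, put $R(0)=\one$, and set
\[
\hat\theta=\sum_{j=0}^kc_j'R(x_j),\qquad \hat\beta=(Z^TZ)^{-1}Z^T\hat\theta,\qquad \hat\Lambda=e^{\one\cdot\hat\theta/N}\,\hat\vp\circ\hat\psi .
\]
By \eqref{clock} and \eqref{poly}, $\sum_jc_j'S_i(x_j)=\theta_i-\alpha+O(e^{-ck})$ for every $i$. Since $(Ck)^k=N^{o(1)}$, Lemma \ref{self} gives for each fixed $q$
\[
|q\cdot(\hat\theta-\theta+\alpha\one)|\le C\sqrt N|q|\,e^{-ck}.
\]
For the coefficients take $q=Z(Z^TZ)^{-1}v$, which satisfies $q\cdot\one=0$, $q\cdot\theta=v\cdot\beta$ and $\sqrt N|q|=|v|_*$. For the base hazard take $q=\one/N$, and use \eqref{clock} and Lemma \ref{self}(a). As $Ce^{-ck}\le\exp(-\ell^{1-\delta})$ for large $N$, the theorem follows. \qed

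\section{Light censoring}

\subsection{The estimator}

Under light censoring we can insert the data directly into \eqref{Psi}. Define
\[
\hat\theta_\vp=\int_\I[e^{-x}\one-R(x)]\,d\log\vp(x),\qquad \hat\Psi_\vp(x)=R(x)\cdot Q\hat\theta_\vp+e^{-x}[J_\vp(x)-J_\vp(0)].
\]
The entries of $\hat\theta_\vp$ are synthetic responses in the sense of Leurgans \cite{leurgans}. Let $\hat\vp$ minimize $\sup_\I|\hat\Psi_\vp|/\sigma$ over $\F$, to within one. Set
\begin{equation}\label{est2}
\hat\beta=(Z^TZ)^{-1}Z^T\hat\theta_{\hat\vp},\qquad \hat\Lambda=\exp(\one\cdot\hat\theta_{\hat\vp}/N-k_{\hat\vp})\ \hat\vp\circ\hat\psi .
\end{equation}
This procedure does not use $\lambda$. It is invariant under rescaling of $\vp$, so in the analysis all trial clocks are normalized.

\subsection{Proof of Theorem \ref{t2}}

We work on the event of Lemma \ref{self}. The leverage condition gives $\|v\|^2\asymp|v|^2/N$. The censoring condition gives
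\begin{equation}\label{light}
\begin{gathered}
\sigma\le CN^{-1/2}\om_\lambda\quad\text{and}\quad\chi\le Ce^{-(a-\lambda)u/2}\qquad\text{on }\I,\\
e^{-x/2}\lesssim N^{-1/2}e^{\lambda u/2}\qquad\text{on }[1/N,\infty)\setminus\I .
\end{gathered}
\end{equation}
Consequently $\|R-\eta-S\|$ on $\I$, and $\|e^{-x}\one-S\|$ on $[1/N,\infty)\setminus\I$, are $\lesssim N^{-1/2}e^{-(a-\lambda)u/2}$. On $[0,1/N]$ we have $\|e^{-x}\one-S\|\le Cx$. Since $d\log\vp\le Cdx/x$ and $\lambda<a$, uniformly in $\vp$,
\begin{equation}\label{thetahat}
\hat\theta_\vp=\theta+k_\vp\one-\bar g+e_\vp-\int_\I\eta\,d\log\vp,\qquad \|e_\vp\|\lesssim N^{-1/2}.
\end{equation}

Using $(R-S)\cdot Q\one=0$, we find on $\I$
\[
\hat\Psi_\vp-\Psi_\vp=(R-S)\cdot Q\theta+R\cdot Qe_\vp-\int_\I R\cdot Q\eta(y)\,d\log\vp(y)-(R-S)\cdot Q\bar g .
\]
The first three terms are $\lesssim\sigma$, by Lemma \ref{self} and $\|R\|=\sqrt N\sigma$. The last is at most $C\rho\,\om_\lambda$ by \eqref{Q}. It is also $\lesssim N^{-1/2}$, by Lemma \ref{self} and $\bar g=g(0)\one+\int g'S\,dy$. For $\vp=u$ it vanishes, so the minimizer satisfies $|\hat\Psi_{\hat\vp}|\lesssim\sigma$. From now on $\vp=\hat\vp$. We have shown that on $\I$
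\begin{equation}\label{resid}
|\Psi_\vp|\lesssim N^{-1/2}\om_\lambda+\min(\rho\,\om_\lambda,N^{-1/2}).
\end{equation}
This also holds off $\I$. For $x<1/N$ use $|\Psi_\vp|\le Cx$. For other $x$ use $|\Psi_\vp|\le Ce^{-x}+C\rho\,\om_{-a}$ and \eqref{light}.

Fix $\lambda<\gamma'<\gamma<a$ and $s\in(0,1)$. The minimum in \eqref{resid} is at most $(s\rho+s^{-C}N^{-1/2})\om_{\gamma'}$: use its first entry where $e^{-(\gamma'-\lambda)u/2}\le s$, and its second elsewhere. By \eqref{interp}, which costs a factor $C(\ell+x)^2$, Proposition \ref{stab} applies with
\[
\eps=\ell^{C_2}(s\rho+s^{-C}N^{-1/2}),
\]
where $C_2$ does not depend on $s$. The choice $s=\ell^{-C_2-1}$ gives $\rho\lesssim N^{-1/2}$, and hence $\eps\lesssim N^{-1/2}$. Now \eqref{thetahat} and Lemma \ref{self}(c) give $|q\cdot(\hat\theta_\vp-\theta-k_\vp\one)|\lesssim|q|$ for each fixed $q$. The two choices of $q$ used for Theorem \ref{t1}, together with Proposition \ref{stab}, prove \eqref{goal}.

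For the last assertion let $\xi^\circ=\xi/G$ and $\varepsilon=-\int_0^\infty\xi^\circ(t)\,dt/t$. Because
\begin{equation}\label{var}
\E\,\xi_i^\circ(t)^2\le C\min(t,e^{-(a-\lambda)t}),
\end{equation}
the $\varepsilon_i$ are independent and centred, with bounded variance. Without censoring, $\varepsilon_i=\E\log T_i-\log T_i$. By \eqref{thetahat} it suffices to show that $\int_\I\eta\,d\log\vp$ and $\int\xi^\circ(u)\,d\log u$ differ by at most $N^{-c}$ in $\|\cdot\|$.

Let $\mathcal J=[N^{-\alpha},\alpha\ell]$ with a small constant $\alpha$, so that $\mathcal J\subset\I$. Outside $\mathcal J$ both integrals are at most $N^{-c}$. For the second this follows from \eqref{var} and Markov's inequality. For the first it follows from $\|\eta\|\le C\om_\lambda$, and from the bound for $x\le1$
\[
\|\eta(x)\|^2\le C(2-\bar Y-LG)(\hat t(x))\le C(x+\ell N^{-1/2}).
\]
On $\mathcal J$, the quantities $|g'|$ and $|\hat t-u|$, and the relative difference between $\eta$ and $\xi^\circ(\hat t)$, are at most $N^{-1/2+C\alpha}$. The density of $d\log u$, and the supremum and total variation of each $\xi^\circ_i$ over the times concerned, are at most $N^{C\alpha}$. Shifting the argument of a function by at most $h$ changes it in $L^1$ by at most $2h$ times its total variation. So the integrals over $\mathcal J$ differ by at most $N^{-1/2+C\alpha}$ in each coordinate. \qed

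\section{Limits of any correction}

We prove Theorem \ref{t3} by comparing priors with matching moments, as in \cite{lepski}. In cases (i)--(iii) we set $\mu=a$ in one arm, and draw the cluster risks in the other arm independently from a law $\Pi_+$ or $\Pi_-$ on $[a,b]$. Let $\Delta=|\int\log\mu\ d(\Pi_+-\Pi_-)|$. Under each prior $\beta_1$ fluctuates by $O(N^{-1/2})$. Suppose that $\Delta\sqrt N\to\infty$, and that the total variation distance between the two laws of the data tends to zero. Then under one of the priors any estimator errs by at least $\Delta/3$ with probability at least $\frac12-o(1)$, and hence it does so for some parameter value.

Let $\varsigma_\pm$ be the laws of $jh/k$, where $j$ is binomial$(k,\frac12)$ conditioned to be even or odd. The formula for a $k$th difference gives
\begin{equation}\label{diff}
\int f\,d(\varsigma_+-\varsigma_-)=\pm2(h/2k)^k\,\E f^{(k)}(\Theta),
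\end{equation}
where $\Theta\in[0,h]$ is a sum of $k$ independent uniform variables on $[0,h/k]$. Suppose a cluster has $D$ events and total observed time $W$. If the censoring law is fixed, its likelihood ratio against $\mu=a$ is $f_\mu=(\mu/a)^De^{-(\mu-a)W}$.

\subsection{Finite follow-up}

Let $\Pi_\pm$ be $\varsigma_\pm$ shifted by $a$, with $h=b-a$. By \eqref{diff}, $\Delta\ge2(h/2kb)^k(k-1)!\ge e^{-Ck}$. Since $D\le m$ and $W\le mt_0$, we have $|\partial_\mu^kf_\mu|\le C^k$ on $[a,b]$. The two laws of a cluster are therefore within $(C/k)^k$ in total variation. For $k=\lceil2\ell/\log\ell\rceil$ this is $N^{-2+o(1)}$, which proves (i).

\subsection{Censoring hazard above the smallest event hazard}

Under $\mu=a$, the variable $W$ has a gamma law with rate $a+\lambda$. So $\mu\mapsto f_\mu$ is holomorphic with values in $L^2$ on the half-plane $\re\mu>(a-\lambda)/2$. For $\lambda>a$ this half-plane contains the singularity of $\log\mu$. It is the image of the unit disc under $\mu(q)=(a+\lambda q)/(1-q)$.

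Choose $h$ so small that $\mu(h)\le b$ and $a+\lambda h<\lambda(1-2h)$. Let $\Pi'_\pm$ be the images of $\varsigma_\pm$ under $\mu(\cdot)$, and let $\Delta'$ be their gap in $\log\mu$. For odd $k$ and $q\in[0,h]$, direct differentiation and Cauchy's estimate give
\[
\partial_q^k\log\mu(q)\ge(k-1)!\Big(\frac{\lambda}{a+\lambda h}\Big)^k,\qquad \|\partial_q^kf_{\mu(q)}\|_{L^2}\le\frac{Ck!}{(1-2h)^k}.
\]
By \eqref{diff}, $\Delta'\ge e^{-Ck}$ and $\|\int f_\mu\,d(\Pi'_+-\Pi'_-)\|_{L^2}\le Ce^{-2c_4k}\Delta'$ for some $c_4>0$.

Set $\Pi_\pm=(1-s)\delta_a+s\Pi'_\pm$ with $s=N^{-1/2}e^{c_4k}/\Delta'$. Let $k$ be the largest odd integer below $c\ell$, with $c$ small enough that $s\le\frac12$. Both mixture densities are then at least $\frac12$. So the $\chi^2$ divergence per cluster is at most $Ce^{-2c_4k}/N=o(1/N)$, whereas $\Delta=N^{-1/2}e^{c_4k}$. This proves (ii).

\subsection{Covariate-dependent censoring}

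Let $\Pi_\pm$ be $\varsigma_\pm$ shifted by $a$, with $k=m+1$ and $h=\min(b-a,\lambda/2)$. Give a cluster of risk $\mu$ the censoring hazard $a+\lambda-\mu$. Any positive function of the cluster is log-linear in our covariates. The likelihood of a cluster is
\[
\mu^D(a+\lambda-\mu)^{m-D}e^{-(a+\lambda)W},
\]
a polynomial of degree $m$ in $\mu$. By \eqref{diff} the two laws of the data are identical, while $\Delta$ is a positive constant. This proves (iii).

\subsection{The case $p=N-1$}

Now every risk vector in $[a,b]^N$ is allowed. We use frailties that preserve proportional hazards, as in \cite{aalen}. Choose an integer $k\ge1$ and $h>0$ with $(1+h)(k+1)/k\le b/a$. Let $\Sigma_j$ be the partial sums of independent uniform variables on $[a/k,(1+h)a/k]$.

In the first model $\Lambda(t)=t$, and the risks are independent copies of $\Sigma_{k+1}$ in one arm and of $\Sigma_k$ in the other. In the second model the risks equal $a(k+1)/k$ and $a$, and $\Lambda(t)=-(k/a)\log\E e^{-t\Sigma_1}$. The data have the same law in both models. In the second, $\beta_1=\log[(k+1)/k]$. In the first, $\beta_1\to\E\log(\Sigma_{k+1}/\Sigma_k)$. This limit is strictly larger by Jensen's inequality, since $\E(\Sigma_k/\Sigma_{k+1})=k/(k+1)$. This proves (iv). \qed

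\section{Discussion}

With bounded relative risks and covariate-independent censoring, the overfitting bias of the Cox model can be removed for every design with $p\le\zeta N$, $\zeta<1$. Neither Gaussian risk scores nor a minimal number of events per variable is needed. What censoring controls is the worst-case speed of convergence. When the censoring hazard is proportional to the base hazard, the threshold in Theorems \ref{t2} and \ref{t3} has a simple reading: every subject should be more likely to have an event than to be censored. Under finite follow-up, any correction with a polynomial rate must assume something more about the covariates or coefficients than we have done.

Our results have several limitations. The bound on the relative risks excludes exactly Gaussian risk scores of fixed variance, so they complement the replica theory rather than contain it. The estimator of Theorem \ref{t1} shows what is possible, but it is not a practical protocol: it amplifies the noise in each coordinate by a factor that we bound only by $N^{o(1)}$. We have not analysed the computational cost of either minimization, and we make no claim of efficiency or of a limit law for individual coefficients.

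Three quantitative questions remain. The first is whether the lower bound $\exp(-C\ell/\log\ell)$ is attained up to the constant $C$. The second is whether the logarithms in Theorem \ref{t2} can be removed. The third is the exact exponent for $\lambda\ge a$.

\appendix
\section{Self-averaging of the risk sets}\label{app}

Here we prove Lemma \ref{self}. Write $\pi_i(t)=\E Y_i(t)=e^{-\mu_it}G(t)$. Divide $\mathcal T=\{\nu\ge1\}\subset[0,\ell/a]$ into the blocks $\{e^j\le\nu<e^{j+1}\}$, of which there are at most $\ell+1$. On a block, $L$ and $G$ each vary by at most a factor $e$. So its length is at most $1/a$, and each $\pi_i$ varies on it by a bounded factor.

\emph{Linear forms.} Fix $v$, and symmetrize $v\cdot\xi(t)$ with independent random signs. Given the data, the result is a partial sum process, taken in decreasing order of the $t_i$. Doob's inequality bounds the mean square of its supremum over a block by $C\sum_iv_i^2\pi_i$, evaluated anywhere in the block. By Chebyshev's inequality and a union bound, with probability $1-C/\ell$,
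\begin{equation}\label{A1}
|v\cdot\xi(t)|\le\ell\Big(\sum_iv_i^2\pi_i(t)\Big)^{1/2}\qquad\text{for all }t\in\mathcal T .
\end{equation}
Apply the same mean square bound to $v=Qe^{-\mu s}$ and to its $s$-derivative. The supremum over $s\in[j,j+1]$ is at most the value at $j$ plus the integral of the modulus of the derivative. Using \eqref{Q} and $\sum_j(1+j)^{-2}<\infty$, we get with probability $1-o(1)$
\begin{equation}\label{A2}
|e^{-\mu s}\cdot Q\xi(t)|\lesssim N^{-1/2}(1+s)\|e^{-\mu s}\|\,[e^{-at}G(t)]^{1/2}\qquad(s\ge0,\ t\in\mathcal T).
\end{equation}

\emph{Quadratic forms.} Split the subjects into two groups by fair coin tosses. As $Q$ has zero diagonal, $\xi(s)\cdot Q\xi(t)$ is four times the expectation, over the split, of the sum restricted to $i$ in the first group and $j$ in the second. For a fixed split the groups are independent. Symmetrize each group and apply Doob's inequality in each time variable. The mean square of the supremum over a pair of blocks is then at most
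\[
C\sum_{ij}Q_{ij}^2\pi_i(s)\pi_j(t)\le CN^{-2}\nu(s)\,e^{-at}G(t),
\]
because $\sum_jQ_{ij}^2\le Cw_i/N$ by \eqref{Q}. Combine this with \eqref{A2} and $\|\pi(s)\|^2\le\nu(s)/N$. With probability $1-o(1)$,
\begin{equation}\label{A3}
|Y(s)\cdot Q\xi(t)|\lesssim N^{-1}[\nu(s)\,e^{-at}G(t)]^{1/2}\qquad(s,t\in\mathcal T).
\end{equation}

\emph{The marginal hazard.} Apply \eqref{A1} with $v_i=w_i$ and with $v_i=w_i\mu_i$. This gives $|N\bar Y-\nu|\le C\ell\sqrt\nu$ on $\mathcal T$. Where $\nu\ge\ell^3$ it also gives
\[
\sum_iw_i\mu_iY_i\big/\bar Y=\psi'+O(\ell/\sqrt\nu),
\]
since the common factor $G$ cancels. The left side is the density of the compensator of $\hat\psi$. As $\nu(s)\ge e^{a(t-s)}\nu(t)$ for $s\le t$, the compensator is within $C\ell/\sqrt\nu$ of $\psi$. In the martingale part insert the predictable indicator of $\{N\bar Y\ge\nu/2\}$, which equals one in the range considered. The resulting martingale has variance at most $C\int_0^tds/\nu(s)\le C/\nu(t)$. Doob's inequality on each block now proves the first half of (a). For the second half, let $t=u(x)+\ell^{-1/2}$. If $\nu(t)\ge2\ell^4$, then $\hat\psi(t)>x$, so $n(x)\ge N\bar Y(t)\ge\ell^4$.

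\emph{Change of time variable.} By monotonicity and Markov's inequality, $N\bar Y\le\ell$ outside $\mathcal T$ with probability $1-o(1)$. For $x\in\I$, the time $t=\hat t(x)$ therefore lies in $\mathcal T$, and $\nu(t)=n(x)[1+O(\ell/\sqrt{n(x)})]$. Event times have no ties, so the jump of $\hat\psi$ at $t$ is at most $C/n(x)$. Hence $|\psi(t)-x|\le C\ell/\sqrt{n(x)}$. Since
\[
R_i(x)-\eta_i(x)=e^{\psi(t)-x}\,\frac{\nu(t)}{n(x)}\,e^{-\mu_it},
\]
part (b) follows. Finally $e^{-x}/\bar Y(t)\asymp1/G(t)$. Part (c) is then \eqref{A1} for $v=q$ and $v=Q\theta$, together with \eqref{A2} and \eqref{A3}. \qed

\end{document}
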